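# Soft Random Sampling: Coverage, Selection Interval and Overfitting without Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft random sampling (SRS) draws $K$ random subsets of $m$ out of $n$ training samples and runs $R$ epochs of stochastic gradient descent (SGD) on each. Its accuracy has been attributed to its coverage $N$, the expected number of distinct samples visited. We determine how the test risk depends on $N$ and $R$ for smooth convex losses that vanish at a common point, in unrestricted dimension. Let $\alpha\le1$ be the normalized step size and $T=mRK$ the number of steps. If $\alpha R\le1$, or if $mK\le n$ and $\alpha R\le m$, the worst-case risk of a uniformly chosen iterate is of order $\min\{1,\ 1/(\alpha T)+\alpha T/N^2\}$. The last term is overfitting, and it occurs even for noiseless quadratic losses. When $mK\le n$ and $\alpha R\le m$, no rule for selecting unweighted subsets improves this rate, whereas averaging the iterates divides the last term by $K$, at an additive cost of order $\log(2+\alpha R)/N$. The same construction shows that gradient descent and SGD on $n$ samples can have risk $\Omega(\min\{1,\alpha T/n^2\})$. This matches the known stability bounds and refutes a conjecture of Zhang, Teng and Zhang.

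## 1 Introduction

When a training set is too large for many full passes, a common remedy is to train on a small subset and replace it from time to time. Coreset methods choose each subset by solving an optimization problem [2, 3]. Since this is expensive, they keep a subset for several epochs. The number $R$ of these epochs is called the selection interval.

Soft random sampling chooses the subsets uniformly at random. Cui et al. [1] found that it usually matches or beats gradient matching at an equal number of steps, and that accuracy tends to fall as $R$ grows. They suggested coverage as an explanation, since frequent reselection exposes the model to more distinct samples. Their analysis does not involve $R$, and their generalization bound contains the Rademacher complexity of the model class. It therefore leaves open whether coverage determines the risk, what a long interval costs, and whether better selection can recover that cost.

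We answer these questions for smooth convex losses in the interpolation regime, where some model has zero loss on every sample. This is a standard convex model of overparametrized training. The obstacle is that even the case of one fixed set of $n$ samples was unresolved. Stability bounds the risk after $T$ steps by $O(1/(\alpha T)+\alpha T/n^2)$ [6, 7, 8]. For $\alpha T\ge n$, the best lower bound we know of is $\Omega(1/n)$, and its authors conjectured that the upper bound is the loose one [9]. If so, long training on noiseless data would be harmless.

We show that the upper bound is tight. We construct a noiseless least-squares problem on which SGD acts as a Gibbs sampler over sets of training samples. The sampler slowly moves to larger sets, and the test loss grows with their size. Together with matching upper bounds, this gives three results on subset training. In this summary we assume $mK\le n$ and $\alpha R\le m$.

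1. The worst-case risk of a uniformly chosen SRS iterate depends, up to constants, only on the coverage $N$ and the training time $\alpha T$.
2. The lower bound holds for every rule that selects unweighted subsets. At an equal number $T\le n$ of steps and step size $\alpha=1$, interval $R$ costs a factor $R^2$. One factor $R$ comes from lost coverage and the other from overfitting.
3. Averaging the iterates of SRS divides the overfitting term by $K$, up to a logarithmic factor in the coverage term. With a single fixed subset, averaging gives no such gain.

## 2 Related Work

Repeated random subsets were studied in [1, 4]. Agarwal et al. [14] give upper bounds for methods that take several gradient steps on each fresh batch.

For smooth convex losses under interpolation, one pass over $n$ samples attains risk $O(1/n)$ [5]. Multi-pass bounds are due to Lei and Ying [6], Schliserman and Koren [7], and Nikolakakis et al. [8]. Our upper bounds use their stability method. The closest work is that of Zhang, Teng and Zhang [9]. They match these bounds for $\alpha T=O(n)$, and support their conjecture for larger $T$ by analyzing one-dimensional problems and scalar linear regression. Our losses have Hessians of large rank, so they fall outside both cases. The last iterate of SGD on fresh samples is analyzed in [15, 16].

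Empirical risk minimization can fail for convex losses in high dimension [10]. Overfitting of gradient methods has been proved for non-smooth Lipschitz losses [11, 12, 13] and for smooth losses without interpolation [9]. Those constructions do not cover smooth interpolating losses.

We use several other known ideas. Unvisited samples serve as test samples in [19]. Lemma 2 is a form of the stability of bagging [20]. Lemma 3 follows the coupling approach to shuffling of [17]; see [15, 18] for related bounds. The description of Gibbs sampling by projections [21] and the path method for Poincaré inequalities [22] are classical.

## 3 Soft Random Sampling

The ground set $\mathcal G$ consists of i.i.d. samples $z_1,\dots,z_n$. For $w\in\mathbb R^d$, write $f_i(w)=f(w;z_i)$ and $\mathcal L(w)=\mathbb E_zf(w;z)$. The mean loss over a set $\mathcal V$ of samples is $\mathcal L_{\mathcal V}$. We assume:

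- **(A1)** Each $f(\cdot;z)$ is nonnegative and convex, with a 1-Lipschitz gradient.
- **(A2)** Some $w^*$ with $\|w_0-w^*\|\le1$ satisfies $f(w^*;z)=0$ for all $z$.

Throughout, $0<\alpha\le1$. For smoothness $L$ and initial distance $D$, replace $\alpha$ by $\alpha L$ and multiply all risks by $LD^2$.

> **Algorithm 1: SRS with selection interval $R$**
>
> For each round $k=1,\dots,K$:
> 1. Draw a uniform $m$-element subset $\mathcal V_k$ of $[n]$, independently of the past.
> 2. Repeat $R$ times: put $\mathcal V_k$ in a fresh uniform order and, for each $i$ in that order, set $w\leftarrow w-\alpha\nabla f_i(w)$.

The default in [1] is $R=1$. Taking $K=1$ gives hard selection, and taking $m=n$ gives random reshuffling. The iterates are $w_0,\dots,w_T$, where $T=mRK$. We consider three outputs:

- $w^{\rm rnd}$, drawn uniformly from $w_0,\dots,w_{T-1}$;
- $w^{\rm avg}$, the mean of these iterates;
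- $w^{\rm last}=w_T$.

For an output $\hat w$, the worst-case risk $\mathcal R(\hat w)$ is the supremum of $\mathbb E\mathcal L(\hat w)$ over all finite-dimensional problems satisfying A1 and A2. Iterates stay within distance 1 of $w^*$ (see Eq. 11), so all their losses are at most $1/2$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

## 4 Sampling Dynamics

### 4.1 Coverage

As computed in [1], the expected number of covered samples is
$$N=n\left[1-(1-m/n)^K\right]\asymp\min\{n,mK\}.$$
While many samples remain uncovered, the loss on the ground set controls the risk.

**Lemma 1.** If $m\le n/2$ and $mK\le n$, each of the three outputs satisfies $\mathbb E\mathcal L(\hat w)\le8\,\mathbb E\mathcal L_{\mathcal G}(\hat w)+8/n$.

*Proof.* Let $U$ count the uncovered indices. Then $\mathbb EU\ge n4^{-mK/n}\ge n/4$. The events that individual indices are uncovered are pairwise negatively correlated, so $\operatorname{Var}U\le\mathbb EU$. Chebyshev's inequality gives $P(U<n/8)\le16/n$. Given the index sequence, uncovered samples are independent of $\hat w$. Hence
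$$\mathbb E\mathcal L_{\mathcal G}(\hat w)\ge\mathbb E\left[\tfrac Un\mathcal L(\hat w)\right]\ge\tfrac18\left(\mathbb E\mathcal L(\hat w)-\tfrac8n\right).\qquad\square$$

### 4.2 Influence of one sample

**Lemma 2.** Let $\mathcal V$ be a uniform $m$-subset of $[n]$, and let $Y$ be any square-integrable random vector on the same probability space. Then
$$\frac1n\sum_{j=1}^n\big\|\mathbb E[Y\mid j\in\mathcal V]-\mathbb EY\big\|^2\le\frac{\mathbb E\|Y\|^2}{m}.$$

*Proof.* We may assume that $m<n$ and that $Y$ is scalar. The difference equals $\frac nm\operatorname{Cov}(Y,\mathbf 1_{j\in\mathcal V})$. The covariance matrix of the $n$ indicators has norm $\frac{m(n-m)}{n(n-1)}\le\frac mn$. Therefore $\sum_j\operatorname{Cov}(Y,\mathbf 1_{j\in\mathcal V})^2\le\frac mn\operatorname{Var}Y$. $\square$

## 5 Convergence

**Theorem 1.** Under A1 and A2, for every fixed ground set, Algorithm 1 satisfies
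$$\mathbb E\mathcal L_{\mathcal G}(w^{\rm rnd})\le\frac6{\alpha T}+\frac{3\alpha R}{mK},\tag{1}$$
$$\mathbb E\mathcal L_{\mathcal G}(w^{\rm rnd})\le\frac{52}K\qquad\text{if }\alpha R\ge1,\tag{2}$$
$$\mathbb E\mathcal L_{\mathcal G}(w^{\rm avg})\le\frac3{\alpha T}+\frac{80+48\log_2(1+\alpha R)}{mK}+\frac{8\alpha R}{mK^2}.\tag{3}$$

*Remark.* The last term of Eq. 3 is smaller by a factor of order $K$ than what Jensen's inequality and Eq. 1 give. Inserting a sample into a round can change that round substantially, but Lemma 2 shows that the mean change is small. The remaining changes are martingale differences, which partly cancel across rounds. The proof is in Appendix A.2.

## 6 Generalization

### 6.1 Coverage and the selection interval

**Theorem 2.** Assume A1 and A2, and suppose that $mK\le n$ or $\alpha R\le1$. Then SRS satisfies
$$\mathcal R(w^{\rm rnd})\asymp\min\left\{1,\ \frac1{\alpha T}+\min\Big\{1,\frac m{\alpha R}\Big\}\frac{\alpha T}{N^2}\right\}.\tag{4}$$
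The lower bound also holds for $w^{\rm last}$.

In particular, Eq. 4 applies to the default choice $R=1$ for all $n$, $m$ and $K$.

A *selection rule* replaces step 1 of Algorithm 1 by any choice of $m$ distinct indices. It may use the loss function, the entire ground set and the history. Step 2 is unchanged.

**Theorem 3.** Over problems satisfying A1 and A2, for all $n,m,K,R$ and every selection rule, both $w^{\rm rnd}$ and $w^{\rm last}$ have
$$\mathcal R\gtrsim\min\left\{1,\ \frac1{\alpha T}+\frac{\min\{\alpha R,m\}}{mK}\right\}.\tag{5}$$

*Remark.* When $mK\le n$, Eqs. 4 and 5 agree, so random selection is minimax optimal for $w^{\rm rnd}$ up to constants. Table 1 compares intervals at an equal budget.

| Interval | Step size | Every selection rule | SRS |
|---|---|---|---|
| $1$ | $\alpha=1$ | $\Omega(1/T)$ | $O(1/T)$ |
| $R\le m$ | $\alpha=1$ | $\Omega(R^2/T)$ | $O(R^2/T)$ |
| any $R$ | best $\alpha\le1$ | $\Omega(R/T)$ | $O(R/T)$ at $\alpha=1/R$ |

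*Table 1: Worst-case risk of $w^{\rm rnd}$ after $T\le n$ steps.*

### 6.2 Averaging

**Theorem 4.** Assume A1 and A2, $mK\le n$ and $\alpha R\le m$. Then SRS satisfies
$$\min\left\{1,\frac1{\alpha T}+\frac1N+\frac{\alpha T}{KN^2}\right\}\lesssim\mathcal R(w^{\rm avg})\lesssim\frac1{\alpha T}+\frac{\log(2+\alpha R)}N+\frac{\alpha T}{KN^2}.\tag{6}$$

*Remark.* This separates soft from hard selection at the same order of coverage and the same number of steps. Take $\alpha=1$ and $R=K\le m$. Averaged SRS has risk $O(\log(2+R)/(mK))$. Training for $R$ epochs on one subset of size $mK$, and averaging, has worst-case risk $\Omega(R/(mK))$.

### 6.3 Training on the full data

**Theorem 5.** Run $T$ steps of full-batch gradient descent on $\mathcal L_{\mathcal G}$, or of SGD with indices drawn uniformly with replacement. Over problems satisfying A1 and A2, each of the three outputs has
$$\mathcal R\gtrsim\min\left\{1,\ \frac1{\alpha T}+\frac{\alpha T}{n^2}\right\}.\tag{7}$$

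*Remark.* This matches the upper bounds of [6, 7, 8] and disproves the conjecture of [9]. The risk can be constant after $O(n^2/\alpha)$ steps.

All lower bounds in Theorems 2–5 hold for quadratic losses, in a dimension that may be exponential. They also hold in dimension polynomial in $n$ and $T$, for losses that need not be quadratic. The instances depend on the parameters of the run, but not on the selection rule. Proofs are in Appendices A.3–A.6.

### 6.4 The hard instance

Fix a set size $b\le n$, an even integer $h$ with $2\le h\le b/2$, and $\varepsilon\in(0,1]$. Samples are uniform on $[M]$, where $M=2n^2$. A model $w$ is a real function on the subsets $A\subseteq[M]$ with $|A|\le h$. Its Euclidean norm is given by
$$\|w\|^2=\sum_A\mu_{|A|}w(A)^2,\qquad\mu_j=\frac{\pi_j}{\binom bj},\qquad\pi_0=1,\quad\pi_j=\frac\varepsilon{\sqrt{jh}}\quad(1\le j\le h).$$

A sample $z$ pairs $A$ with $A\cup\{z\}$ whenever $z\notin A$ and $|A|<h$. Let $Q_z$ replace the two values on each pair by their $\mu$-weighted mean, leaving unpaired values unchanged. This is an orthogonal projection. Define
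$$f(w;z)=\tfrac12\|w-Q_zw\|^2=\tfrac12\sum_{A\not\ni z,\ |A|<h}c_{|A|}\big(w(A)-w(A\cup\{z\})\big)^2,\tag{8}$$
where $c_j=\mu_j\mu_{j+1}/(\mu_j+\mu_{j+1})$. Let $w_0$ equal 1 at $A=\emptyset$ and 0 elsewhere. Then A1 and A2 hold with $w^*=0$.

A gradient step applies $(1-\alpha)I+\alpha Q_z$, which is a lazy Gibbs update of whether $z$ belongs to $A$. On a training set $S$ of size $b$, order $hb/\alpha$ steps make $w$ nearly constant on the subsets of $S$. A test sample $z\notin S$ then compares these values with $w(A\cup\{z\})=0$ and incurs loss of order $\varepsilon h/b$. Appendix A.4 proves both statements.

## 7 Discussion

When $mK\le n$, the results support the coverage explanation of [1] with one qualification. The best worst-case risk of $w^{\rm rnd}$ over step sizes is of order $1/N$, and it is attained at $\alpha=1/R$. Keeping $\alpha=1$ while lengthening the interval costs a further factor $\min\{R,m\}$. Better selection cannot remove this factor, but averaging can remove most of it when $K$ is large.

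These are worst-case results for convex noiseless problems, and they do not predict the accuracy of a particular network. Theorem 3 does not cover coresets with unequal weights. Three gaps remain. We do not have matching bounds in general when both $mK>n$ and $\alpha R>1$. For the last iterate of SRS we prove only lower bounds. We also do not know whether the logarithm in Eq. 6 is necessary.

## 8 Conclusion

For smooth convex interpolating losses, we found the worst-case risk of a uniformly chosen SRS iterate whenever $mK\le n$ or $\alpha R\le1$. It contains an overfitting term that is present even for noiseless least squares. The instance behind this term also shows that the known stability bounds for gradient descent and SGD under interpolation are tight.

## References

[1] X. Cui, A. Mittal, S. Lu, W. Zhang, G. Saon and B. Kingsbury, "Soft random sampling: A theoretical and empirical analysis," arXiv:2311.12727, 2023.

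[2] B. Mirzasoleiman, J. Bilmes and J. Leskovec, "Coresets for data-efficient training of machine learning models," ICML, 2020.

[3] K. Killamsetty et al., "GRAD-MATCH: Gradient matching based data subset selection for efficient deep model training," ICML, 2021.

[4] P. Okanovic et al., "Repeated random sampling for minimizing the time-to-accuracy of learning," ICLR, 2024.

[5] N. Srebro, K. Sridharan and A. Tewari, "Smoothness, low noise and fast rates," NeurIPS, 2010.

[6] Y. Lei and Y. Ying, "Fine-grained analysis of stability and generalization for stochastic gradient descent," ICML, 2020.

[7] M. Schliserman and T. Koren, "Stability vs implicit bias of gradient methods on separable data and beyond," COLT, 2022.

[8] K. Nikolakakis, F. Haddadpour, A. Karbasi and D. Kalogerias, "Beyond Lipschitz: Sharp generalization and excess risk bounds for full-batch GD," ICLR, 2023.

[9] P. Zhang, J. Teng and J. Zhang, "Lower generalization bounds for GD and SGD in smooth stochastic convex optimization," arXiv:2303.10758, 2023.

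[10] S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan, "Learnability, stability and uniform convergence," JMLR, 2010.

[11] I. Amir, T. Koren and R. Livni, "SGD generalizes better than GD (and regularization doesn't help)," COLT, 2021.

[12] S. Vansover-Hager, T. Koren and R. Livni, "Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization," arXiv:2505.08306, 2025.

[13] T. Burla and R. Livni, "All ERMs can fail in stochastic convex optimization: Lower bounds in linear dimension," arXiv:2602.08350, 2026.

[14] N. Agarwal, R. Anil, T. Koren, K. Talwar and C. Zhang, "Stochastic optimization with laggy data pipelines," NeurIPS, 2020.

[15] A. Attia, M. Schliserman, U. Sherman and T. Koren, "Fast last-iterate convergence of SGD in the smooth interpolation regime," 2025.

[16] M. Schliserman and T. Koren, "Near-optimal last-iterate convergence of SGD in the smooth interpolation regime," arXiv:2610.25469, 2026.

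[17] P. Jain, D. Nagaraj and P. Netrapalli, "SGD without replacement: Sharper rates for general smooth convex functions," arXiv:1903.01463, 2019.

[18] Z. Liu, "Random reshuffling for smooth convex optimization: Dominates stochastic gradient descent," arXiv:2611.07406, 2026.

[19] T. Koren, R. Livni, Y. Mansour and U. Sherman, "Benign underfitting of stochastic gradient descent," arXiv:2202.13361, 2022.

[20] J. Soloff, R. Barber and R. Willett, "Bagging provides assumption-free stability," JMLR, 2024.

[21] P. Diaconis, K. Khare and L. Saloff-Coste, "Stochastic alternating projections," Illinois J. Math., 2010.

[22] P. Diaconis and D. Stroock, "Geometric bounds for eigenvalues of Markov chains," Ann. Appl. Probab., 1991.

[23] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[24] W. Johnson and J. Lindenstrauss, "Extensions of Lipschitz mappings into a Hilbert space," Contemp. Math., 1984.

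## A Appendix

### A.1 Preliminaries

Let $f$ satisfy A1; this includes any average of the losses. Put $w^+=w-\alpha\nabla f(w)$. For all $u$ and $w$,
$$\|\nabla f(w)\|^2\le2f(w),\qquad f(u)\le2f(w)+\|u-w\|^2,\tag{9}$$
$$\|w^+-u\|^2\le\|w-u\|^2+2\alpha f(u),\tag{10}$$
$$\|w^+-u\|^2\le\|w-u\|^2-2\alpha f(w)\qquad\text{if }f(u)=0.\tag{11}$$
Eq. 9 follows from smoothness and nonnegativity. For Eq. 10, expand the square and use convexity and Eq. 9. For Eq. 11, use $\nabla f(u)=0$ and the inequality [23, Theorem 2.1.5]
$$f(u)\ge f(w)+\langle\nabla f(w),u-w\rangle+\tfrac12\|\nabla f(u)-\nabla f(w)\|^2.$$
This inequality also shows that $w\mapsto w^+$ is nonexpansive. Consequently, skipping some steps of a run changes each iterate by at most the total length of those steps in the original run.

Let $X_{k,i}$ be the total length of the steps on index $i$ in round $k$. By Eq. 11, the losses at which the $T$ steps are taken sum to at most $1/(2\alpha)$. By Eq. 9, the squared step lengths sum to at most $\alpha$. Each index is used at most $R$ times per round, so
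$$\sum_{k,i}X_{k,i}^2\le\alpha R.\tag{12}$$

Write $\mathbb E_k$ for expectation given the data and the first $k$ rounds. If $Y_k$ is determined by this information, orthogonality of martingale differences gives
$$\mathbb E\Big\|\sum_{k=1}^KY_k\Big\|^2\le2\sum_k\mathbb E\|Y_k\|^2+2K\sum_k\mathbb E\|\mathbb E_{k-1}Y_k\|^2.\tag{13}$$

**Lemma 3.** Let $x_0,\dots,x_m$ be the iterates of one epoch on $\mathcal V$, with $x_0$ fixed and the order $i_1,\dots,i_m$ uniform. Put $\ell_s=\mathbb Ef_{i_s}(x_{s-1})$. Then $\sum_{t<m}\mathbb E\mathcal L_{\mathcal V}(x_t)\le3\sum_{s=1}^m\ell_s$.

*Proof.* For $s>t$, exchangeability gives $\mathbb Ef_{i_s}(x_t)=\ell_{t+1}$. For $s\le t$, let $x'$ result from the first $t$ steps with step $s$ skipped. The pair $(x',i_s)$ has the law of $(x_{t-1},i_t)$, and $\mathbb E\|x_t-x'\|^2\le2\ell_s$. By Eq. 9, $\mathbb Ef_{i_s}(x_t)\le2\ell_t+2\ell_s$. After summing over $s$ and $t$, the coefficient of $\ell_s$ is at most $(m-s+1)+2s+2(m-s)\le3m$. Divide by $m$. $\square$

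Let $I_k=\{(k-1)mR,\dots,kmR-1\}$. Applying Lemma 3 to every epoch gives
$$\sum_k\sum_{t\in I_k}\mathbb E\mathcal L_{\mathcal V_k}(w_t)\le\frac3{2\alpha}.\tag{14}$$

### A.2 Proof of Theorem 1

Describe a round by a uniform injection $\sigma:[m]\to[n]$, which assigns indices to slots, together with $R$ independent uniform orders of the slots.

**Eq. 1.** If $m=n$, use Eq. 14. Otherwise fix $t\in I_k$, let $i=\sigma(1)$, and draw $j$ uniformly outside $\mathcal V_k$. Let $w'_t$ be the iterate obtained by skipping slot 1 throughout round $k$.

Given the past, the slot orders and $\sigma(2),\dots,\sigma(m)$, the point $w_t'$ is fixed, and $i$ and $j$ have the same law. Hence $\mathbb Ef_j(w'_t)=\mathbb Ef_i(w'_t)$. Also $\|w_t-w'_t\|\le X_{k,i}$. Two applications of Eq. 9 and symmetry of the slots give
$$\mathbb Ef_j(w_t)\le4\,\mathbb E\mathcal L_{\mathcal V_k}(w_t)+\frac3m\sum_{a=1}^n\mathbb EX_{k,a}^2.$$
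The right side also bounds $\mathbb E\mathcal L_{\mathcal G}(w_t)$. Average over $t$ and use Eqs. 12 and 14.

**Eq. 2.** Put $W_k=w_{kmR}$, and condition on the past and on $\mathcal V_k$. After $s<1/(4\alpha)$ steps of round $k$, Eq. 10 bounds the expected squared distance from $W_{k-1}$ by
$$2\alpha s\,\mathcal L_{\mathcal V_k}(W_{k-1})\le\tfrac12\mathcal L_{\mathcal V_k}(W_{k-1}).$$
By Eq. 9, the expected subset loss at that iterate is at least $\frac14\mathcal L_{\mathcal V_k}(W_{k-1})$. Since $\alpha R\ge1$, at least $1/(4\alpha)$ such iterates lie in $I_k$. The subset $\mathcal V_k$ is independent of $W_{k-1}$, so Eq. 14 yields
$$\sum_{k=0}^{K-1}\mathbb E\mathcal L_{\mathcal G}(W_k)\le24.$$
Moreover $\mathcal L_{\mathcal G}(W_K)\le1/2$. For $t\in I_k$, Eq. 9 and Eq. 10 with $u=w_t$ give
$$\mathcal L_{\mathcal G}(w_t)\le2\mathcal L_{\mathcal G}(W_k)+2\alpha mR\,\mathcal L_{\mathcal V_k}(w_t).$$
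Averaging over $t$ and using Eq. 14 gives $49/K+3/K$.

**Eq. 3.** Let $u_k$ be the mean of the iterates indexed by $I_k$. For $j\in\mathcal V_k$, put $u_k^j=u_k$. For $j\notin\mathcal V_k$, let $u_k^j$ be the corresponding mean when round $k$ is rerun from $W_{k-1}$ with $j$ in slot 1. Given the past, the modified round has the law of the original round conditioned on $j\in\mathcal V_k$.

Take $j$ uniform on $[n]$ and independent of the run. Then $\mathbb Ef_j(u_k^j)=\mathbb E\mathcal L_{\mathcal V_k}(u_k)$. Put $\delta_k^j=u_k-u_k^j$. Comparing $w^{\rm avg}$ with $K^{-1}\sum_ku_k^j$, by Eq. 9, convexity and Eq. 14, gives
$$\mathbb E\mathcal L_{\mathcal G}(w^{\rm avg})\le\frac3{\alpha T}+\frac1{K^2}\mathbb E\Big\|\sum_k\delta_k^j\Big\|^2.\tag{15}$$

On the event $j\notin\mathcal V_k$, exchanging $j$ and $\sigma(1)$ preserves the joint law. Compare both versions of the round with the version that skips slot 1. Eq. 12 then gives
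$$\sum_k\mathbb E\|\delta_k^j\|^2\le\frac4m\sum_{k,i}\mathbb EX_{k,i}^2\le\frac{4\alpha R}m.\tag{16}$$

It remains to bound the conditional means. Put $R_0=\min\{R,\lceil1/\alpha\rceil\}$ and
$$J=\lceil\log_2(R/R_0)\rceil\le1+\log_2(1+\alpha R).$$
Divide round $k$ into consecutive blocks $0,\dots,J$, where block $l$ ends with epoch $\min\{2^lR_0,R\}$. Let $y_{k,l}$ be the mean iterate of block $l$.

For $l<J$, block $l$ has at least $2^{l-1}R_0m$ iterates. If $t$ lies in block $l$ and $t'$ in block $l+1$, Eq. 10 gives $\|w_{t'}-w_t\|^2\le2\alpha\,2^{l+1}R_0m\,\mathcal L_{\mathcal V_k}(w_t)$. Averaging over $t$ and $t'$ gives
$$\|y_{k,l+1}-y_{k,l}\|^2\le8\alpha\sum_{t\in\text{block }l}\mathcal L_{\mathcal V_k}(w_t).$$
The vector $u_k$ is a convex combination of the $y_{k,l}$. By Cauchy–Schwarz and Eq. 14,
$$\sum_k\mathbb E\|u_k-y_{k,0}\|^2\le12J.$$

Now split $u_k=y_{k,0}+(u_k-y_{k,0})$, and split $u_k^j$ in the same way. For the first part, the argument for Eq. 16 applies with $R_0$ in place of $R$ and gives $4\alpha R_0/m\le8/m$. For the second part, apply Lemma 2 conditionally on the past. Thus
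$$\frac1n\sum_{j,k}\mathbb E\|\mathbb E_{k-1}\delta_k^j\|^2\le\frac{2(8+12J)}m.$$
Apply Eq. 13 for each fixed $j$. Substituting this bound and Eq. 16 into Eq. 15 proves Eq. 3. $\square$

### A.3 Upper bounds in Theorems 2 and 4

First suppose that $mK\le n$ and $m\le n/2$. Then $\alpha T/N^2\asymp\alpha R/(mK)$, and both bounds follow from Lemma 1 and Theorem 1. We use Eq. 2 when $\alpha R>m$. The term $8/n$ is absorbed because
$$\frac1n\le\frac1{mK}\le\frac1{\alpha T}+\frac{\min\{\alpha R,m\}}{mK}.$$

In the remaining cases $mK>n/2$. Let $w_t^{-i}$ be the iterate obtained by skipping index $i$ in all rounds. It is independent of $z_i$ and lies within $\sum_kX_{k,i}$ of $w_t$. Two applications of Eq. 9 give
$$\mathbb E\mathcal L(w_t)\le4\,\mathbb E\mathcal L_{\mathcal G}(w_t)+\frac3n\sum_i\mathbb E\Big(\sum_kX_{k,i}\Big)^2.$$
Since $X_{k,i}=0$ unless $i\in\mathcal V_k$, we have $(\mathbb E_{k-1}X_{k,i})^2\le\frac mn\mathbb E_{k-1}X_{k,i}^2$. By Eqs. 12 and 13, the last term is at most
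$$6\left(1+\frac{mK}n\right)\frac{\alpha R}n\le\frac{18\alpha T}{n^2}.$$

If $\alpha R\le1$, then $\alpha R/(mK)\le1/(\alpha T)$, and Eq. 1 gives the bound in Theorem 2.

If $mK\le n$ and $m>n/2$, then $K=1$. Eq. 1 and the trivial bound $1/2$ give $\mathcal R(w^{\rm rnd})\lesssim\min\{1,1/(\alpha T)+\alpha R/m\}$. This is the bound in Theorem 2, and Jensen's inequality gives the bound in Theorem 4. $\square$

### A.4 Properties of the hard instance

We use the notation of Section 6.4. The weights satisfy $\sum_{j\ge1}\pi_j\le2\varepsilon$, $\mu_1\le\mu_0$, and
$$\frac jb\le\frac{\mu_{j+1}}{\mu_j}=\frac{\sqrt{j(j+1)}}{b-j}\le1\qquad(1\le j<h).$$
In particular, $c_j\ge\mu_{j+1}/2$ for $0\le j<h$.

For $S\subseteq[M]$ of size $b$, let $\chi_S(A)=\mathbf 1\{A\subseteq S\}$ and
$$B_S(w)=\sum_{A\subseteq S,\ h/2\le|A|<h}\mu_{|A|}w(A)^2.$$
Then $B_S(\chi_S)=\sum_{j=h/2}^{h-1}\pi_j\ge\varepsilon/2$.

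Every iterate is supported on subsets of the set of training values. With probability at least $1/2$, a test value $z$ is outside that set, and then $w(A\cup\{z\})=0$ in Eq. 8. For $h/2\le j<h$ we have $c_j\ge\mu_jh/(4b)$. Thus every output satisfies
$$\mathcal L(\hat w)\ge\frac h{16b}B_S(\hat w).\tag{17}$$

**Lemma 4.** For every $w$ and every $S$ of size $b$,
$$\sum_{A\subseteq S,\ |A|\le h}\mu_{|A|}\big(w(A)-w(\emptyset)\big)^2\le16hb\,\mathcal L_S(w).$$

*Proof.* Put $S$ in uniform random order, and let $A_j$ consist of its first $j$ elements. Set $\Delta_j=\mathbb E(w(A_j)-w(A_{j-1}))^2$. There are $j\binom bj$ equally likely pairs $(A_{j-1},A_j)$. Keeping only these pairs in Eq. 8 gives
$$b\,\mathcal L_S(w)\ge\frac12\sum_{j=1}^hc_{j-1}\,j\binom bj\Delta_j\ge\frac14\sum_{j=1}^hj\pi_j\Delta_j.$$
For each $l\le h$, Cauchy–Schwarz along the chain gives
$$\mathbb E\big(w(A_l)-w(\emptyset)\big)^2\le\Big(\sum_{j=1}^h\frac1{j\pi_j}\Big)\Big(\sum_{j=1}^hj\pi_j\Delta_j\Big)\le\frac{2h}\varepsilon\cdot4b\,\mathcal L_S(w).$$
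Multiply by $\pi_l$ and sum over $1\le l\le h$. $\square$

**Lemma 5.** Let $|S|=b$ and $v_0=w_0$. Let $v_1,\dots,v_\tau$ be produced by gradient steps of size $\alpha$, each on a possibly random average of the losses $f(\cdot;z)$ with $z\in S$. Then $v_t\ge0$ and $v_t(\emptyset)\ge1-2\varepsilon$ for all $t$. If, in addition,
$$\frac1\tau\sum_{t<\tau}\mathbb E\mathcal L_S(v_t)\le\frac\varepsilon{1152\,hb},\tag{18}$$
then each of $v^{\rm rnd}$, $v^{\rm avg}$ and $v^{\rm last}$ satisfies $\mathbb EB_S(\hat v)\ge\varepsilon/72$.

*Proof.* Each step is a self-adjoint linear map with nonnegative entries, and it fixes $\chi_S$. Hence $0\le v_t\le\chi_S$ and $\langle v_t,\chi_S\rangle=1$. The nonempty sets contribute at most $2\varepsilon$ to this inner product, which proves the first claim.

Put $\theta=\|\chi_S\|^{-2}\ge1/(1+2\varepsilon)\ge1/3$. The orthogonal projection of every $v_t$ onto the line through $\chi_S$ is $\theta\chi_S$. By Lemma 4,
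$$\|v_t-\theta\chi_S\|^2\le\|v_t-v_t(\emptyset)\chi_S\|^2\le16hb\,\mathcal L_S(v_t).$$
Eq. 18 therefore gives $\mathbb E\|v^{\rm rnd}-\theta\chi_S\|^2\le\varepsilon/72$. The same bound holds for $v^{\rm avg}$ by convexity. It holds for $v^{\rm last}$ because this distance never increases, by Eq. 11. Finally,
$$B_S(\hat v)\ge\tfrac12B_S(\theta\chi_S)-\|\hat v-\theta\chi_S\|^2\ge\frac\varepsilon{36}-\|\hat v-\theta\chi_S\|^2.\qquad\square$$

### A.5 Lower bounds in Theorems 2–5

It suffices to give an instance for each term separately.

**Two elementary terms.** Take $f(w;z)=\lambda w^2/2$ on $\mathbb R$, with $w_0=1$ and $\lambda=\min\{1,1/(2\alpha T)\}$. All iterates are at least $1/2$, so every output has risk at least $\lambda/8$.

Next, suppose that a run uses at most $q$ distinct samples. Let $z$ be uniform on $[2q]$, let $f(w;z)=w(z)^2/2$, and set every coordinate of $w_0$ to $(2q)^{-1/2}$. At least $q$ coordinates never move, so every output has risk at least $1/(8q)$. We can take $q=n$ for every method considered, and $q=mK$ for every selection rule.

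In the remaining instances we condition on a ground set whose values are distinct. Since $M=2n^2$, this event has probability at least $3/4$.

**Theorem 3.** Let $h$ be the largest even integer not exceeding $\min\{\alpha R/3456,\ m/2\}$. If $h=0$, then $\min\{\alpha R,m\}\lesssim1$ and the elementary terms suffice. Otherwise $h\gtrsim\min\{\alpha R,m\}$. Use the hard instance with $b=m$ and $\varepsilon=1/(4K)$.

Fix a round $k$. Condition on the history and on the selected subset, whose set of values is $S$. Let $v_0,\dots,v_{mR}$ be obtained by applying the steps of this round to $w_0$. The point $\theta\chi_S$ has zero loss on $S$, and
$$\|w_0-\theta\chi_S\|^2=1-\theta\le2\varepsilon.$$
Lemma 3 and Eq. 11 bound the left side of Eq. 18 by $3\varepsilon/(\alpha mR)$. By the choice of $h$, Eq. 18 holds.

The steps are linear and preserve coordinatewise order, and $W_{k-1}\ge W_{k-1}(\emptyset)\,w_0$. Therefore
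$$w_{(k-1)mR+t}\ge W_{k-1}(\emptyset)\,v_t\ge0\qquad(0\le t\le mR).$$
Evaluating at $\emptyset$ and using Lemma 5 gives $W_k(\emptyset)\ge(1-2\varepsilon)W_{k-1}(\emptyset)$ on every run. Hence $W_k(\emptyset)\ge1/2$ for all $k\le K$, and the iterates of each round dominate $v_t/2$.

By Eq. 17 and Lemma 5, both a uniform iterate of the round and its last iterate have expected risk at least
$$\frac h{16m}\cdot\frac14\cdot\frac\varepsilon{72}\gtrsim\frac{\min\{\alpha R,m\}}{mK}.$$
This proves Theorem 3, and the lower bound of Theorem 2 when $mK\le n$.

**Theorem 4.** Use the same $b$ and $h$, with $\varepsilon=1$. If $h=0$, the elementary terms again suffice. Otherwise Eq. 18 holds in the first round, as above. All iterates are nonnegative, so $w^{\rm avg}\ge v^{\rm avg}/K$, where $v^{\rm avg}$ is the mean of that round. Eq. 17 and Lemma 5 give risk
$$\gtrsim\frac h{mK^2}\asymp\frac{\alpha T}{KN^2}.$$

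**Theorem 5, and Theorem 2 when $mK>n$ and $\alpha R\le1$.** Each method in question satisfies
$$\frac1T\sum_{t<T}\mathbb E\mathcal L_{\mathcal G}(w_t)\le\frac9{\alpha T}.$$
For SRS this follows from Eq. 1. For gradient descent and with-replacement SGD it follows by summing Eq. 11.

Let $h$ be the largest even integer not exceeding $\min\{\alpha T/(10368n),\ n/2\}$. If $h=0$, then $\min\{1,\alpha T/n^2\}\lesssim1/n$ and the elementary terms suffice. Otherwise take $b=n$ and $\varepsilon=1$, and let $S$ be the set of all training values. Eq. 18 holds with $\tau=T$. By Eq. 17 and Lemma 5, each output has expected risk at least
$$\frac h{1152\,n}\gtrsim\min\left\{1,\frac{\alpha T}{n^2}\right\}.\qquad\square$$

### A.6 Polynomial dimension

The elementary instances already have polynomial dimension. For the hard instance, let $\mathcal X$ contain the iterates and the averaged output of every possible run. It lies in the unit ball and has at most $(T+2)M^{\max\{n,T\}}$ points.

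The Johnson–Lindenstrauss lemma [24] has the following consequence. For any $P\ge2$ vectors in the unit ball and any $\eta\in(0,1)$, there is a linear map $\Pi$ into dimension $O(\eta^{-2}\log P)$ that keeps these vectors in the unit ball and changes their inner products by at most $\eta$. Apply it to all vectors $x$, $Q_zx$ and $x-Q_zx$ with $x\in\mathcal X$ and $z\in[M]$. Define
$$C_z=\operatorname{conv}\big(\{0\}\cup\{\Pi Q_zx:x\in\mathcal X\}\big),\qquad\tilde f(y;z)=\tfrac12\operatorname{dist}(y,C_z)^2.$$
With initial point $\Pi w_0$, these losses satisfy A1 and A2.

Fix $x\in\mathcal X$, and let $p$ be the projection of $\Pi x$ onto $C_z$. The vector $x-Q_zx$ is orthogonal to the range of $Q_z$. Its image therefore has inner product at most $\eta$ in absolute value with every point of $C_z$. The optimality condition for $p$ gives
$$\|p-\Pi Q_zx\|^2\le\langle\Pi(x-Q_zx),\ p-\Pi Q_zx\rangle\le2\eta.$$
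Thus $\nabla\tilde f(\Pi x;z)=\Pi x-p$ is within $\sqrt{2\eta}$ of $\Pi\nabla f(x;z)$. Also
$$\operatorname{dist}(\Pi x,C_z)\ge\|x-Q_zx\|-2\sqrt{2\eta}.$$

Run both problems on the same sequence of samples. By nonexpansiveness, each output $\tilde w$ of the new problem is within $T\sqrt{2\eta}$ of $\Pi\hat w$. It follows that, for every $z$,
$$\tilde f(\tilde w;z)\ge\tfrac12f(\hat w;z)-(T+2)^2\eta.$$
This holds for every run, and a selection rule for the new problem induces one for the original problem. All bounds obtained from the hard instance in Appendix A.5 are $\gtrsim T^{-2}$. Taking $\eta$ to be a sufficiently small constant times $T^{-4}$ preserves them up to constants, in dimension polynomial in $n$ and $T$. $\square$
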